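# Differentially Private Secure Multiplication: How Fast the Privacy–Accuracy Limit Can Be Approached

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two private real numbers are multiplied by $N$ nodes, any $t$ of which may collude, where $t<N\le 2t$. Cadambe, Devulapalli, Jeong and Calmon determined the infimum of the mean squared error, with privacy measured either by a signal-to-noise ratio (SNR) or by $\epsilon$-differential privacy (DP). We sharpen both directions of their theorem. No scheme attains the infimum, and the least excess error is polynomially small in the size of the decoder's coefficients. We find the optimal exponent for all $N,t$ under the SNR constraint, and for $N\le 3t/2$ and $N=2t$ under DP. Consequently, excess error $\delta$ under DP costs $(\kappa+o(1))\log_2(1/\delta)$ bits of precision per share, where $\kappa=3$ for $N\le(4t+1)/3$, $\kappa=5/2$ for $(4t+1)/3<N\le 3t/2$, and $\kappa=3/2$ for $N=2t$. In the remaining range the coefficient exceeds $2$ and is at most $5/2$. The converse covers all noise distributions of finite variance, and the value $5/2$ is achieved by a new scheme with heavy-tailed noise.

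## I. Introduction

Secure multiparty computation lets a group of nodes process data that no small coalition of them can read. With Shamir sharing [1], the BGW protocol [2] multiplies two inputs exactly and hides them from any $t$ nodes. It needs $N\ge 2t+1$ nodes, because the product of two sharing polynomials has degree $2t$.

Cadambe, Devulapalli, Jeong and Calmon [3] showed what is possible with $t<N\le 2t$ nodes if perfect privacy is relaxed to differential privacy. In their model each node multiplies noisy copies of real inputs $A$ and $B$, and a decoder combines the products linearly. Their main theorem says that the infimum of the mean squared error is

$$m^2,\qquad\text{where}\quad m=\frac{\eta\sigma^2}{\eta+\sigma^2}. \tag{1}$$

Here $\eta$ bounds the second moments of the inputs, and $\sigma^2$ is the least variance of an additive noise that meets the privacy constraint for a single user.

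The known schemes approach (1) by shrinking some noise layers to zero and amplifying them at the decoder. The theorem does not say how much amplification is necessary, so it does not say what a machine of given precision can achieve. The conclusion of [3] asks whether other schemes reach the same limit with less precision.

In this paper we determine the order of the remainder term in (1), except in one range of $N$ where we bound it from both sides. The limit (1) is the same for every $N$ and for both privacy measures. The remainder depends on both.

## II. Summary of Main Results and Key Ideas

The *gain* $W$ of a scheme is its largest decoder coefficient once all shares are scaled to unit variance. Table I gives the least possible excess of the error over $m^2$ among schemes of gain at most $W$, as $W\to\infty$. It also gives the precision needed for excess $\delta$. For $N<2t$ we write

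$$g=2t-N,\qquad n=\lfloor (N-2)/g\rfloor\ge1 .$$

| Privacy | Nodes | Least excess at gain $W$ | Bits per share $/\log_2(1/\delta)$ |
|---|---|---|---|
| SNR or DP | $N=2t$ | $\Theta(W^{-1})$ | $3/2$ |
| SNR | $t<N<2t$ | $\Theta(W^{-2/3})$ | $2$ |
| DP | $t<N\le(4t+1)/3$ | $\Theta(W^{-2/5})$ | $3$ |
| DP | $(4t+1)/3<N\le 3t/2$ | $W^{-1/2}$, up to logarithms | $5/2$ |
| DP | $3t/2<N<2t$ | $\Omega(W^{-2n/(3n+2)})$ and $\tilde O(W^{-1/2})$ | in $[2+1/n,\ 5/2]$ |

*Table I. The exponents are exact in every row but the last.*

*Achievability.* Each node receives $A+R$ plus a faint share of the noise $R$. The masks that hide these shares leak information if they are small, and their products corrupt the output if they are large. For $N=2t$ we arrange for the products to cancel exactly. For $N<2t$, Laplace masks need standard deviation of order $1/\delta$ to hide a secret of unit size at privacy cost $\delta$. We show that only $g+1$ mask coordinates need to be this large. The others can have standard deviation about $\delta^{-1/2}$ if their tails are heavy. When $3N\ge4t+2$, the decoder can cancel every product of two large coordinates.

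*Converse.* In a nearly optimal scheme, all coalitions have nearly the same linear estimate of $A$. This forces the shares to contain large masks in many directions. By a dimension count, some masks for $A$ meet masks for $B$ in the output. Under DP, a stability inequality for the optimal single-user noise forces still larger masks.

### A. Related Work

**Differentially private multiplication.** The model, the limit (1) and layered noise are due to [3], and Lemma 5.1 below refines the converse argument given there. Hu and Cadambe gave a polynomial form of the layered scheme that tolerates erasures and adversaries [4], and extended the trade-off to more multiplicands [5]. Their main theorems, like that of [3], concern the limiting error. Our first scheme is a variant of those in [3], [4], and identity (3) comes from [5].

**Precision.** Section VII of [3] studies the precision of one particular scheme and reports $1.5\log(1/\delta)$ bits for $N=t+1$. We show that this is optimal among all schemes for $t=1$. For $t\ge2$ it is not achievable (Remark 1).

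**Other ideas used.** The optimal single-user noise is the staircase mechanism of Geng and Viswanath [6]. Puccetti, Rigo, Wang and Wang [7] showed that heavy-tailed variables with fixed marginals can sum to different constants. The measure (5) is a signed, truncated form of that phenomenon. We pass from three parties to general coalitions by the induction of Hirt and Maurer [8]. The ordering in Section V-A is Gram–Schmidt with column pivoting [9].

## III. System Model and Statement of Main Results

### A. System Model

We use the model of [3]. The inputs $A,B$ are independent, with mean zero and second moments at most $\eta$. Node $i\in[N]$ receives

$$X_i=a_iA+R_i,\qquad Y_i=b_iB+R_i',$$

where $a_i,b_i$ are constants. The noise vectors $(R_i)$ and $(R_i')$ have finite variances and are independent of each other and of the inputs. Their laws are otherwise arbitrary. The decoder outputs $w_0+\sum_iw_iX_iY_i$. We write $\mathrm{LMSE}$ for its mean squared error as an estimate of $AB$, maximized over the input laws.

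A *$t$-set* is a set of $t$ nodes.

**Definition 3.1.** A random function of a real input is *$\epsilon$-DP* if changing the input by at most $1$ multiplies the probability of any event by at most $e^\epsilon$. A scheme is *$t$-node $\epsilon$-DP* if, for every $t$-set $S$, the vector $(X_i)_{i\in S}$ is $\epsilon$-DP in $A$ and $(Y_i)_{i\in S}$ is $\epsilon$-DP in $B$.

**Definition 3.2.** The *gain* of a scheme is $W=\max_{i\in[N]}|w_i|\sqrt{\operatorname{Var}X_i\operatorname{Var}Y_i}$, computed for inputs of variance $\eta$.

Call a random variable $R$ *admissible* if $a\mapsto a+R$ is $\epsilon$-DP. For $\gamma>0$, the *staircase density* with parameter $\gamma$ is the even density proportional to $1$ on $[0,\gamma)$ and to $e^{-j\epsilon}$ on $[\gamma+j-1,\gamma+j)$ for $j\ge1$. It is admissible.

By [6], the minimum of $\mathbb ER^2$ over admissible $R$ is attained by a staircase density with some $\gamma\in(0,1]$, and equals

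$$\sigma^*(\epsilon)^2=\frac{2^{-2/3}q^{2/3}(1+q)^{2/3}+q}{(1-q)^2},\qquad q=e^{-\epsilon}. \tag{2}$$

We use the closed form only to know that it is smooth in $\epsilon>0$.

### B. Signal-to-Noise Ratios

Let the inputs have variance $\eta$. Consider the least mean squared error with which a $t$-set can estimate an input by an affine function of its shares. The privacy SNR is defined by setting this error equal to $\eta/(1+\mathrm{SNR}_p)$. We study two constraints.

* **SNR constraint:** $\mathrm{SNR}_p\le\eta/\sigma^2$, for a given $\sigma>0$.
* **DP constraint:** the scheme is $t$-node $\epsilon$-DP, for a given $\epsilon>0$. In this case $\sigma=\sigma^*(\epsilon)$.

The SNR constraint says that every such affine estimate has error at least $m$. The DP constraint implies it. Indeed, an affine estimate that depends on $A$ has the form $c(A+R)$ with $R$ admissible, so its error is at least $(1-c)^2\eta+c^2\sigma^2\ge m$.

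### C. Statement of Main Results

Throughout, $t<N\le2t$ and $\delta>0$ is sufficiently small. The threshold on $\delta$ and all constants in $O$, $\lesssim$ and $\gtrsim$ depend only on $N,t,\eta$ and $\sigma$ or $\epsilon$. They never depend on the scheme. The notation $\tilde O$ also hides a fixed power of $\log(1/\delta)$.

**Theorem 3.1 (achievability).** There are schemes with $\mathrm{LMSE}\le m^2+\delta$ and the following gains.

(a) $W=O(\delta^{-1})$ under either constraint, if $N=2t$.

(b) $W=O(\delta^{-3/2})$ under the SNR constraint.

(c) $W=O(\delta^{-5/2})$ under the DP constraint.

(d) $W=\tilde O(\delta^{-2})$ under the DP constraint, if $(4t+1)/3<N<2t$.

**Theorem 3.2 (converse, SNR).** Every scheme that meets the SNR constraint and has $\mathrm{LMSE}\le m^2+\delta$ satisfies $W\gtrsim\delta^{-1}$. If $N<2t$, then $W\gtrsim\delta^{-3/2}$.

**Theorem 3.3 (converse, DP).** Let $N<2t$. Every scheme that meets the DP constraint and has $\mathrm{LMSE}\le m^2+\delta$ satisfies

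$$W\gtrsim\delta^{-3/2-1/n}.$$

We have $n=1$ exactly when $N\le(4t+1)/3$, and $n\le2$ exactly when $N\le3t/2$. This gives the third column of Table I.

A bound $W\gtrsim\delta^{-\omega}$ strengthens the converse $\mathrm{LMSE}\ge m^2$ of [3] to

$$\mathrm{LMSE}\ge m^2+c\,(1+W)^{-1/\omega}$$

for every scheme, with a constant $c>0$. In particular, the limit (1) is never attained.

## IV. Achievability: Proof of Theorem 3.1

We describe the encoding of $A$. The input $B$ is encoded in the same way with independent noise, marked by primes. All noise has mean zero and $w_0=0$. The error is then nondecreasing in $\mathbb EA^2$ and $\mathbb EB^2$, so we take both equal to $\eta$. It suffices to reach excess $O(\delta)$, or $\tilde O(\delta)$ in part (d), and then rescale $\delta$. Order bounds on random variables refer to the $L^2$ norm $\|\cdot\|$.

Both schemes have a main noise variable $R$. Put

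$$\bar A=A+R,\quad \bar B=B+R',\quad c=\frac{\eta}{\eta+\mathbb ER^2},\quad E=A-c\bar A,\quad F=B-c\bar B.$$

Then $E\perp\bar A$, $F\perp\bar B$, $\|EF\|^2=m^2+O(|\mathbb ER^2-\sigma^2|)$, and

$$AB-EF=(2c-c^2)\,\bar A\bar B-c\,(\bar AR'+R\bar B). \tag{3}$$

The decoder approximates $\bar A\bar B$ and $\bar AR'+R\bar B$, and outputs the combination in (3).

### A. Description of the Layered Scheme

Fix distinct nonzero reals $\xi_1,\dots,\xi_N$. Let $0<\alpha\le\beta\le1$, with $\alpha/\beta$ small. Let $Z_1,\dots,Z_{t-1}$ have density $e^{-|z|}/2$ and be independent of each other and of $R$. Node $i$ receives $X(\xi_i)$, where

$$X(\xi)=\alpha R\,\xi^{-1}+\bar A+\beta\sum_{j=1}^{t-1}Z_j\xi^j .$$

### B. Privacy Analysis

On the points of a $t$-set, $\xi^{-1}$ agrees with a polynomial $\sum_{j<t}d_j\xi^j$. The shares of that set are therefore in linear bijection with

$$A+(1+\alpha d_0)R,\qquad \beta Z_j+\alpha d_jR\quad(1\le j<t). \tag{4}$$

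*SNR constraint.* After the best linear cancellation using the other coordinates, the noise in the first coordinate has variance

$$(1+\alpha d_0)^2\Big(\frac1{\mathbb ER^2}+\frac{\alpha^2}{2\beta^2}\sum_{j\ge1}d_j^2\Big)^{-1}.$$

This is at least $\sigma^2$ if $\mathbb ER^2=\sigma^2+C(\alpha+\alpha^2/\beta^2)$ for a large constant $C$.

*DP constraint.* Let $R=(1+C\alpha)R_0$, where $R_0$ has the optimal staircase density $f_0$ for the privacy level $\epsilon_0=\epsilon-C\alpha/\beta$. For large $C$ we have $\lambda:=(1+\alpha d_0)(1+C\alpha)\ge1$. At input $a$, the density of (4) is a constant times

$$f_0\Big(\frac{y_0-a}{\lambda}\Big)\prod_{j\ge1}\exp\Big(-\frac1\beta\Big|y_j-\frac{\alpha d_j(y_0-a)}{1+\alpha d_0}\Big|\Big).$$

Moving $a$ by at most $1$ changes its logarithm by at most $\epsilon_0+2(\alpha/\beta)\sum_j|d_j|\le\epsilon$. By (2), $\mathbb ER^2=\sigma^2+O(\alpha/\beta)$.

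### C. Accuracy Analysis

The decoder interpolates the $N$ products in the span of $\xi^{-1},1,\dots,\xi^{N-2}$. Let $D_{-1}$ and $D_0$ be the first two coefficients of the interpolant.

In the true product $X(\xi)Y(\xi)$, these coefficients are $\alpha(\bar AR'+R\bar B)$ and $\bar A\bar B+O(\alpha)$. The terms outside the span are $\alpha^2RR'\xi^{-2}$ and the terms $\beta^2Z_jZ_l'\xi^{j+l}$ with $j+l\ge N-1$. Hence

$$D_{-1}/\alpha=\bar AR'+R\bar B+O(\alpha)+(\beta^2/\alpha)H_1,\qquad D_0=\bar A\bar B+O(\alpha)+\beta^2H_2,$$

where $H_1,H_2$ are fixed bilinear forms in $Z$ and $Z'$. Both are orthogonal to $EF$. Both vanish when $N=2t$, since $j+l\le 2t-2$. By (3), $W=O(1/\alpha)$ and

$$\mathrm{LMSE}\le m^2+O\big(\mathbb ER^2-\sigma^2+\alpha+\mathbf 1\{N<2t\}\,\beta^4/\alpha^2\big).$$

Taking $(\alpha,\beta)$ to be $(\delta,1)$, $(\delta^{3/2},\delta)$ and $(\delta^{5/2},\delta^{3/2})$ proves parts (a), (b) and (c), respectively.

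### D. The Heavy-Tailed Scheme: Proof of Part (d)

The hypothesis says that $g\ge1$ and $2g\le N-2$.

Let $\mathcal P$ be the space of real polynomials of degree at most $N-1$. Write $|p|$ for the Euclidean norm of the coefficients of $p$, and $\operatorname{top}(p)$ for the coefficient of $\xi^{N-1}$. Write $[y]$ for the unit mass at a point $y$.

For a finite signed measure $\nu$ on $\mathcal P$, let $\|\nu\|$ be its total variation and $\nu|_S$ its image under $p\mapsto(p(\xi_i))_{i\in S}$. Let $\vartheta$ be the law of a polynomial of degree at most $g$ whose $g+1$ coefficients are independent and uniform on $[-1/\delta,1/\delta]$. Define

$$\|\nu\|_S=\big\|(\nu*\vartheta)|_S\big\|.$$

Then $\|\nu\|_S\le\|\nu\|$ and $\|\nu*\nu'\|_S\le\|\nu\|_S\|\nu'\|$.

We first share a secret $z$ using *signed* probabilities.

**Lemma 4.1.** The points $\xi_i$ can be fixed so that the following holds. For every nonempty family $\mathcal F$ of $t$-sets, there are finitely supported signed measures $\mu_z$ on $\mathcal P$, indexed by $z\in\delta\mathbb Z$, with $\mu_0=[0]$ and these properties:

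1. $\mu_z$ has total mass $1$, and $\|\mu_z\|=O(1)$.
2. On its support, $\operatorname{top}(p)=z$ and $|p|=O(|z|+1/\delta)$.
3. $\int|p|\,d|\mu_z|=\tilde O(|z|)$.
4. $\|\mu_z-[0]\|_S=\tilde O(\delta|z|)$ for every $S\in\mathcal F$.

*Proof.* We use induction on $|\mathcal F|$.

First let $\mathcal F=\{S,T\}$, possibly with $S=T$. We find $p$ with $\operatorname{top}(p)=1$ that agrees on $S$ with a polynomial of degree at most $g$, and on $T$ with another such polynomial.

If some node $k$ lies outside $S\cup T$, take $p=\prod_{i\ne k}(\xi-\xi_i)$. Otherwise $|S\cap T|=g$. In that case let $p\in\mathcal P$ equal $\prod_{i\in S\cap T}(\xi-\xi_i)$ on $S$ and $0$ on $T$. Lagrange's formula gives

$$\operatorname{top}(p)=\sum_{i\in S\setminus T}\ \prod_{k\in(S\triangle T)\setminus\{i\}}(\xi_i-\xi_k)^{-1}.$$

This rational function of the points is nonzero: for $i\in S\setminus T$ and $k\in T\setminus S$, exactly one term has a pole along $\xi_i=\xi_k$. Fix distinct points at which all these finitely many functions are nonzero, and normalize $p$.

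Set $\mu_z=[zp]$. Properties 1–3 are clear. Property 4 holds because translating $\vartheta$ by $z$ times a fixed polynomial of degree at most $g$ changes it by $O(\delta|z|)$ in total variation.

Now let $S_1,S_2,S_3$ be distinct members of $\mathcal F$, and let $\mu^k$ be the measures for $\mathcal F\setminus\{S_k\}$. For $z\ne0$, put $z_j=2^jz$, and let $J\ge0$ be least with $|z_J|\ge1/\delta$. Since $|z|\ge\delta$, we have $J=O(\log(1/\delta))$. Define on $\mathbb R^3$

$$\nu_z=[(z,0,0)]+\sum_{j=0}^{J-1}2^{-j-1}\big([(z_j,-z_j,0)]-[0]\big)*\big([(z_j,0,-z_j)]-[0]\big). \tag{5}$$

This measure has mass $1$ and total variation at most $5$. It is supported where $y_1+y_2+y_3=z$ and $|y|=O(|z|+1/\delta)$, and it satisfies $\int|y|\,d|\nu_z|=\tilde O(|z|)$. Its second and third marginals are $[0]$. Its first marginal telescopes:

$$[z]+\sum_{j<J}\Big(2^{-j-1}([z_{j+1}]-[0])-2^{-j}([z_j]-[0])\Big)=[0]+2^{-J}([z_J]-[0]).$$

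Set

$$\mu_z=\int\mu^1_{y_1}*\mu^2_{y_2}*\mu^3_{y_3}\,d\nu_z(y).$$

Properties 1–3 follow from the bounds on $\nu_z$ and the induction hypothesis.

Each $S\in\mathcal F$ belongs to at least two of the three subfamilies. Replacing those two factors by $[0]$ changes $\mu_z$ by $\tilde O(\delta|z|)$ in $\|\cdot\|_S$. What remains is $\int\mu^k_{y_k}\,d\nu_z$ for one index $k$. By the computation of the marginals, this differs from $[0]$ by $O(2^{-J})=O(\delta|z|)$ in total variation. This proves property 4. ∎

**Description of the scheme.** Apply the lemma to the family of all $t$-sets, with $z=\delta$. Put $\lambda_p=\mu_\delta(\{p\})/\delta$.

Let $f$ be the optimal staircase density. Choose $\rho=O(\log(1/\delta))$ with $\int(r-\bar r)^2f(r)\,dr\le\delta$, where $\bar r$ is $r$ clipped to $[-\rho,\rho]$. For $|r|\le\rho$, let $\Pi_r$ be the law of

$$\sum_p(n_p-\rho|\lambda_p|)\,p,$$

where the $n_p$ are independent Poisson variables with means $\rho|\lambda_p|+r\lambda_p\ge0$. By properties 1–3:

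* The mean of $\Pi_r$ is $r\sum_p\lambda_pp=\tilde O(1)$.
* Its total variance is at most $2\rho\sum_p|\lambda_p||p|^2=\tilde O(1/\delta)$.
* Its top coefficient has mean $r$ and variance $O(\rho\delta)$.

Differentiating the Poisson probabilities gives, in total variation,

$$\frac{d\Pi_r}{dr}=\sum_p\lambda_p([p]-[0])*\Pi_r=\delta^{-1}(\mu_\delta-[0])*\Pi_r .$$

Hence, for every $t$-set $S$ and all $|r|\le\rho$, we have the inequality of measures

$$\big|(\Pi_r*\vartheta)|_S-(\Pi_0*\vartheta)|_S\big|\le\chi_S:=\delta^{-1}\int_{-\rho}^{\rho}\Big|\big((\mu_\delta-[0])*\vartheta\big)|_S\Big|*\Pi_s|_S\;ds. \tag{6}$$

By property 4, $\chi_S$ has mass $\tilde O(\delta)$. The first convolution factor is supported within radius $O(1/\delta)$, so $\int|y|^2d\chi_S=\tilde O(1/\delta)$.

To obtain pure DP, we cover the discrepancy (6) with a rare event on which $R$ has a wider distribution. Let

$$f_1(r)=\tfrac\epsilon4e^{-\epsilon|r|/2},\qquad \theta=\tanh(\epsilon/4),\qquad C=\theta^{-1}\sup(f/f_1)<\infty.$$

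Lift each $\chi_S$ to polynomials of degree less than $t$ by interpolation. Let $\psi$ be $C$ times the sum of these lifts and of their reflections under $p\mapsto-p$. Its mass is $\pi=\tilde O(\delta)$, and $\operatorname{top}=0$ on its support. Draw $(R,P)$ from the probability measure

$$(1-\pi)f(r)\,dr\,(\Pi_{\bar r}*\vartheta)(dp)+f_1(r)\,dr\,\psi(dp).$$

Node $i$ receives

$$X_i=A+R+\delta^2P(\xi_i).$$

**Privacy analysis.** Fix a $t$-set $S$. Write the law of $(R,(P(\xi_i))_{i\in S})$ as $dr\,M_r(dy)$, with

$$M_r=(1-\pi)f(r)\,(\Pi_0*\vartheta)|_S+M_r^{(1)}.$$

By (6) and the choice of $C$,

$$(1-\theta)f_1(r)\,\psi|_S\le M_r^{(1)}\le(1+\theta)f_1(r)\,\psi|_S.$$

When $r$ moves by at most $1$, the first summand of $M_r$ changes by a factor of at most $e^\epsilon$. So does the second, because $e^{\epsilon/2}(1+\theta)/(1-\theta)=e^\epsilon$. Thus $(A+R,(P(\xi_i))_{i\in S})$ is $\epsilon$-DP. The shares of $S$ are a function of it.

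**Accuracy analysis.** Write $P=\sum_jZ_j\xi^j$. Both $R$ and $P$ have mean zero, and the estimates above give

$$\mathbb ER^2=\sigma^2+\tilde O(\delta),\qquad \|Z_{N-1}-R\|=\tilde O(\sqrt\delta),\qquad \mathbb E[RZ_j]=\tilde O(1).$$

Moreover $\|Z_j\|=\tilde O(\delta^{-1})$ for $j\le g$, and $\|Z_j\|=\tilde O(\delta^{-1/2})$ for $j>g$. In particular $X_1Y_1=\bar A\bar B+\tilde O(\delta)$.

Let $D$ map a vector of $N$ values to the top coefficient of its interpolant in $\mathcal P$. Applying it to the node outputs gives

$$\delta^{-2}D(XY)=\bar AR'+R\bar B+e,\qquad e=\bar A(Z'_{N-1}-R')+(Z_{N-1}-R)\bar B+\delta^2D(PP').$$

The quantity $D(PP')$ is a fixed combination of products $Z_jZ_l'$ with $j+l\ge N-1>2g$. In each of them at least one index exceeds $g$. Therefore $D(PP')=\tilde O(\delta^{-3/2})$ and $\|e\|=\tilde O(\sqrt\delta)$.

The first two terms of $e$ are orthogonal to $EF$. The third has inner product $\tilde O(\delta^2)$ with $EF$, since $\mathbb E[EZ_j]=-c\,\mathbb E[RZ_j]$. So (3) gives $\mathrm{LMSE}\le m^2+\tilde O(\delta)$ with $W=O(\delta^{-2})$. This completes the proof of Theorem 3.1. ∎

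## V. Proofs of Theorems 3.2 and 3.3

Fix a scheme that meets the SNR constraint and has $\mathrm{LMSE}\le m^2+\delta$. Take inputs of variance $\eta$. Symbols introduced in Section IV are defined afresh here.

### A. Structure of a Nearly Optimal Scheme

Center the shares, and rescale them to $x_i,y_i$ so that

$$x_iy_i=w_i(X_i-\mathbb EX_i)(Y_i-\mathbb EY_i),\qquad \|x_i\|=\|y_i\|\le\sqrt W.$$

Set both to zero if the product is zero. The two sides are independent, so products can be identified with tensors of $L^2$ spaces. Let

$$G=\sum_ix_i\otimes y_i,\qquad \Delta=A\otimes B-G.$$

The terms discarded by centering depend on at most one side, and are orthogonal to $\Delta$. Hence $\|\Delta\|^2\le m^2+\delta$.

Let $E_S$ be the component of $A$ orthogonal to $\{x_i:i\in S\}$. Define $F_S$ in the same way from $B$ and the $y_i$. For $|S|\le t$, both have squared norm at least $m$.

**Lemma 5.1.** For all $t$-sets $S$ and $T$,

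$$\|E_S\|^2=m+O(\delta),\qquad \|E_S-E_T\|\lesssim\sqrt\delta,\qquad \|\Delta-E_S\otimes F_T\|\lesssim\sqrt\delta .$$

The first two statements also hold for $F$.

*Proof.* Suppose first that $S\cup T=[N]$. Every $t$-set has such a partner. Project the first tensor factor away from $\{x_i:i\in S\}$ and the second away from $\{y_i:i\in T\}$. This annihilates $G$ and maps $\Delta$ to $E_S\otimes F_T$. Thus

$$\|\Delta\|^2=\|E_S\|^2\|F_T\|^2+\|\Delta-E_S\otimes F_T\|^2.$$

This gives the first claim, and the third for such pairs.

Since $\langle F_T,B\rangle=\|F_T\|^2$, contracting $\Delta$ with $B$ yields $mE_S+O(\sqrt\delta)$. That contraction does not depend on $S$, which gives the second claim. The same argument applies to $F$. The third claim then follows for all pairs. ∎

Order the nodes greedily, each time choosing the $x_i$ farthest from the span of those already chosen. Let $s_1\ge\dots\ge s_N\ge0$ be these distances. Let $I_k$ be the set of the first $k$ nodes, $L_k$ the span of their vectors, and $P_k$ the projection onto $L_k$. Then:

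* **(P1)** $\|x_j-P_kx_j\|\le s_{k+1}$ for every $j$ and every $k<N$.
* **(P2)** $P_kx_j$ is a combination of $(x_i)_{i\in I_k}$ with coefficients $O(1)$.
* **(P3)** $s_k\|h\|\lesssim\max_{i\in I_k}|\langle x_i,h\rangle|$ for $h\in L_k$.

Property (P1) is the greedy rule. For the others, let $e_l$ be the Gram–Schmidt vectors for the indices with $s_l>0$. We have $|\langle x_j,e_l\rangle|\le s_l$ for every $j$. In the greedy order, the square matrix $(\langle x_j,e_l\rangle/s_l)$ is therefore unit triangular with entries bounded by $1$. Its inverse has entries bounded by $2^N$, which gives (P2) and (P3).

Define $s_k',I_k',L_k'$ by a separate greedy ordering of the $y_i$. Put

$$E=E_{I_t},\quad F=F_{I_t'},\quad U=A-E\in L_t,\quad V=B-F\in L_t'.$$

By Lemma 5.1,

$$G=U\otimes B+E\otimes V+O(\sqrt\delta)=A\otimes V+U\otimes F+O(\sqrt\delta). \tag{7}$$

Write $\mathbf Xh=(\langle x_i,h\rangle)_{i}$ and $\mathbf Yh'=(\langle y_i,h'\rangle)_i$, and use $|\cdot|$ for the Euclidean norm on $\mathbb R^N$. For a small constant $\zeta>0$ to be chosen, let

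$$u=\min\big\{|\mathbf Xh|:\ \langle U,h\rangle=1,\ \|h\|\le\zeta/\sqrt\delta\big\}.$$

Define $v$ in the same way from $\mathbf Y$ and $V$. The minima exist because $h$ can be restricted to a finite-dimensional span.

Since $\|U\|^2=\eta-m+O(\delta)$, the vector $U/\|U\|^2$ is feasible. Hence

$$uv\lesssim W, \tag{8}$$

and it remains to bound $uv$ from below.

Contracting (7) with a minimizer for $v$ gives

$$\sum_jc_jx_j=E+\theta U+e,\qquad |c|=v,\quad|\theta|\lesssim\delta^{-1/2},\quad\|e\|\le C_0\zeta, \tag{9}$$

where $C_0$ does not depend on $\zeta$. Require $C_0\zeta\sqrt\eta\le m/2$. Taking the inner product with $E$ then shows that $\sum_jc_j\langle x_j,E\rangle\ge m/2$. So $v>0$, and some $j\notin I_t$ satisfies

$$|\langle x_j,E\rangle|\gtrsim1/v. \tag{10}$$

By symmetry $u>0$. The definition of $u$ now gives, for every $h$,

$$|\langle U,h\rangle|\le|\mathbf Xh|/u+\sqrt\delta\,\|h\|/\zeta. \tag{11}$$

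Finally, suppose $k+l>N$ and $s_k,s_l'>0$. The subspaces $\mathbf XL_k$ and $\mathbf YL_l'$ of $\mathbb R^N$ have dimensions $k$ and $l$, so they share a unit vector $\mathbf Xh=\mathbf Yh'$ with $h\in L_k$ and $h'\in L'_l$. Then $\langle G,h\otimes h'\rangle=1$. By (7) and (P3),

$$1\lesssim|\langle U,h\rangle|\,\|h'\|+\|h\|\,|\langle V,h'\rangle|+\sqrt\delta\,\|h\|\|h'\|,\qquad \|h\|\lesssim\frac1{s_k},\quad\|h'\|\lesssim\frac1{s_l'}. \tag{12}$$

### B. Proof of Theorem 3.2

**Lemma 5.2.** We have $s_t\gtrsim1/(v\sqrt\delta)$. Moreover $U=\sum_{i\in I_t}\lambda_ix_i$ with $|\lambda|\lesssim\delta v$.

*Proof.* Take $j$ from (10), and let $S=I_{t-1}\cup\{j\}$. The vector $E_S$ is orthogonal to $x_j$, and $E-E_S$ is orthogonal to $L_{t-1}$. Thus

$$1/v\lesssim|\langle x_j,E\rangle|=|\langle x_j-P_{t-1}x_j,\,E-E_S\rangle|\lesssim s_t\sqrt\delta .$$

Next fix $i\in I_t$, and let $S=(I_t\setminus\{i\})\cup\{j\}$. Write $A-E_S$ as $\rho x_j$ plus a combination of the other vectors of $S$. By Lemma 5.1,

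$$\rho\langle x_j,E\rangle=\langle A-E_S,E\rangle=\tfrac12\big(\|E\|^2-\|E_S\|^2+\|E-E_S\|^2\big)=O(\delta).$$

So $|\rho|\lesssim\delta v$.

Let $h_i\in L_t$ be the vector dual to $x_i$ in the basis $(x_k)_{k\in I_t}$. By (P2) and (P3), $|\langle x_j,h_i\rangle|\lesssim1$ and $\|h_i\|\lesssim v\sqrt\delta$. Therefore

$$\lambda_i=\langle U,h_i\rangle=\rho\langle x_j,h_i\rangle+\langle E_S-E,h_i\rangle=O(\delta v).\qquad∎$$

The lemma gives $|\langle U,h\rangle|\lesssim\delta v|\mathbf Xh|$ for all $h$. At a minimizer for $u$, this reads $1\lesssim\delta uv$.

If $N<2t$, apply (12) with $k=l=t$. The lemma and its mirror image give

$$\|h\|\lesssim\sqrt\delta\,v,\quad |\langle U,h\rangle|\lesssim\delta v,\quad \|h'\|\lesssim\sqrt\delta\,u,\quad|\langle V,h'\rangle|\lesssim\delta u.$$

Hence

$$\Gamma:=\delta^{3/2}uv\gtrsim1. \tag{13}$$

Together with (8), these two bounds prove Theorem 3.2. ∎

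### C. Proof of Theorem 3.3

Assume now that the DP constraint holds and $N<2t$. Let $\gamma$ be the optimal staircase parameter, and put

$$\varphi(r)=\mathbf 1\{r>\gamma+1\}-e^{-\epsilon}\mathbf 1\{r>\gamma\}.$$

The quantity $\mathbb E\varphi(R)$ is the slack in one of the DP inequalities. The next lemma, proved in the Appendix, bounds it linearly by the excess variance.

**Lemma 5.3.** There is a constant $c_0>0$ such that every admissible $R$ with $\mathbb ER^2\le2\sigma^2$ satisfies

$$0\le\mathbb E\varphi(R)\lesssim\mathbb ER^2-\sigma^2,\qquad \mathbb E[R\varphi(R)]\ge c_0.$$

**Lemma 5.4.** Let $R,Z_1,Z_2$ be square integrable, with $\mathbb ER^2\le\sigma^2+O(\delta)$. Suppose $a\mapsto(a+R,Z_k)$ is $\epsilon$-DP for each $k=1,2$. Then

$$\big|\mathbb E[\varphi(R)(Z_1+Z_2)]\big|^2\lesssim\delta\,\|Z_1+Z_2\|\,(\|Z_1\|+\|Z_2\|).$$

*Proof.* Comparing the inputs $0$ and $1$ shows that $\mathbb E[\varphi(R)\mid Z_k]\ge0$. Let $\chi$ be clipping to $[-\tau,\tau]$. By Lemma 5.3,

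$$|\mathbb E[\varphi(R)\chi(Z_k)]|\le\tau\,\mathbb E\varphi(R)\lesssim\tau\delta.$$

The function $z-\chi(z)$ is odd, is $1$-Lipschitz, and vanishes on $[-\tau,\tau]$. Therefore

$$|Z_1+Z_2-\chi(Z_1)-\chi(Z_2)|\le|Z_1+Z_2|\,\frac{|Z_1|+|Z_2|}{\tau}.$$

Since $|\varphi|\le1$, the Cauchy–Schwarz inequality bounds $|\mathbb E[\varphi(R)(Z_1+Z_2)]|$ by

$$O(\tau\delta)+\|Z_1+Z_2\|(\|Z_1\|+\|Z_2\|)/\tau.$$

Optimizing over $\tau>0$ finishes the proof. ∎

Put $K_k=vs_k$ and $K_k'=us_k'$. These numbers measure the masks relative to the secret they hide.

**Lemma 5.5.** We have $K_{g+1}\gtrsim1/\delta$. For $g+1<i\le t$, we have $K_i(1+K_{2t+1-i})\gtrsim1/\delta$. The same bounds hold for $K'$.

*Proof.* Fix $i$ with $g+1\le i\le t$, and let $p=i-1$. We may assume $K_i\le1/\delta$. Write $\bar x=x-P_px$.

*Step 1: the nodes $I_p$ already have a nearly optimal estimate.* If $\bar U\neq0$, apply (11) to $h=\bar U/\|\bar U\|$. By (P1) and (13),

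$$\|\bar U\|\lesssim s_i/u+\sqrt\delta=K_i/(uv)+\sqrt\delta\lesssim\sqrt\delta.$$

Hence $E_{I_p}=E+\bar U$ has squared norm $m+O(\delta)$.

It follows that $P_pA$ is a nonzero multiple of $A+R$, where $R$ is a linear combination of the centered noise variables. This $R$ is admissible. Since $\|E_{I_p}\|^2\ge\eta\,\mathbb ER^2/(\eta+\mathbb ER^2)$, we obtain $\mathbb ER^2\le\sigma^2+O(\delta)$.

*Step 2: a test functional.* Define

$$x^\circ=x-\eta^{-1}\langle x,A\rangle(A+R),\qquad \Lambda(x)=\mathbb E[\varphi(R)x^\circ].$$

Then $|\Lambda(x)|\le\|x^\circ\|\le C_1\|x\|$, with $C_1$ independent of $\zeta$. Also $\Lambda(A+R)=0$, so Lemma 5.3 gives $\Lambda(E_{I_p})=\Lambda(A)\le-c_0$.

Suppose $x$ lies in the span of the vectors of a $t$-set containing $I_p$. Then $x^\circ$ involves only noise, and that set can compute $(A+R,x^\circ)$. If $z_1,z_2$ are two such vectors, possibly for different sets, Lemma 5.4 gives

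$$|\Lambda(z_1+z_2)|^2\lesssim\delta\,\|z_1+z_2\|\,(\|z_1\|+\|z_2\|). \tag{14}$$

Now let $z$ be a combination of at most $2(t-p)$ of the $\bar x_j$, with coefficients $O(v)$. Split it into two groups of at most $t-p$ terms. Each group lies in the span of a $t$-set containing $I_p$, and has norm $O(K_i)$ by (P1). Thus

$$|\Lambda(z)|^2\lesssim\delta K_i\|z\|. \tag{15}$$

*Step 3: applying the functional to the decoder.* Projecting (9) away from $L_p$ gives

$$z^*:=\sum_jc_j\bar x_j=E_{I_p}+(\theta-1)\bar U+\bar e.$$

The middle term lies in $L_t$ and has norm $O(1)$. By (14), its value under $\Lambda$ is $O(\sqrt\delta)$. Fix $\zeta$ small enough that also $C_1C_0\zeta\le c_0/4$. For small $\delta$ we then have

$$\|z^*\|\lesssim1,\qquad|\Lambda(z^*)|\ge c_0/2.$$

If $i=g+1$, then $z^*$ has at most $N-g=2(t-p)$ nonzero terms. So (15) gives $\delta K_{g+1}\gtrsim1$.

Otherwise let $r=2t-i$, so that $p<r<N$. Write

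$$z^*=P_rz^*+\sum_jc_j(x_j-P_rx_j).$$

By (P2), each term on the right is a combination of at most $r-p+1=2(t-p)$ of the vectors $\bar x_k$, with coefficients $O(v)$. The first term has norm $O(1)$, and the others have norm at most $K_{r+1}$. Applying (15) to each term gives $1\lesssim\delta K_i(1+K_{r+1})$. ∎

Let $\hat K_k$ and $\hat K_k'$ be $K_k$ and $K_k'$ clipped to $[1,1/\delta]$. By Lemma 5.5,

$$\hat K_{g+1}\gtrsim1/\delta,\qquad \hat K_i\hat K_{2t+1-i}\gtrsim1/\delta\quad(g+1\le i\le N), \tag{16}$$

and likewise for $\hat K'$. In the opposite direction, we claim that

$$\hat K_k\hat K_l'\lesssim\Gamma/\delta\qquad\text{whenever }k+l>N. \tag{17}$$

If $K_k<1$ or $K_l'<1$, this follows from (13). Otherwise take $h,h'$ from (12). Then $\|h\|\lesssim v/\hat K_k$. By (13), $1/u\lesssim\delta^{3/2}v\le\sqrt\delta\,v/\hat K_k$, so (11) gives $|\langle U,h\rangle|\lesssim\sqrt\delta\,v/\hat K_k$. The mirror bounds hold for $h'$. Now (12) reads $\hat K_k\hat K_l'\lesssim\sqrt\delta\,uv$, which is (17).

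For $1\le i\le N-g$, (16) and (17) give

$$\hat K'_{i+g}\gtrsim\frac1{\delta\hat K'_{N+1-i}}\gtrsim\frac{\hat K_i}{\Gamma}.$$

The same holds with the two sides exchanged. Start at index $g+1$ and apply this $n-1$ times, which is allowed because $ng+1<N$. We obtain

$$\hat K_{ng+1}\gtrsim\delta^{-1}\Gamma^{-(n-1)}.$$

By the definition of $n$, $(ng+1)+(g+1)>N$. So (16) and (17) give $\delta^{-2}\Gamma^{-(n-1)}\lesssim\Gamma/\delta$, that is, $\Gamma\gtrsim\delta^{-1/n}$. By (8), $W\gtrsim\delta^{-3/2-1/n}$. ∎

## VI. Precision

As in [3, Sec. VII], we model finite precision by dithered quantization of the shares, followed by exact arithmetic. We say that a share has *$M$ bits of precision* if it is perturbed by an independent centered uniform error whose standard deviation is $2^{-M}$ times that of the share. Standard deviations are computed for inputs of variance $\eta$. Thus $M$ measures the relative step size of the quantizer.

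Let $M(\delta)$ be the least integer $M\ge0$ for which some scheme with $M$-bit shares meets the privacy constraint and has $\mathrm{LMSE}\le m^2+\delta$.

**Corollary 6.1.** Every limit point of $M(\delta)/\log_2(1/\delta)$ as $\delta\to0$ has the value, or lies in the interval, given in the last column of Table I.

*Proof.* Quantizing a scheme from Theorem 3.1 preserves its privacy and adds $O(4^{-M}W^2)$ to its error. So a value of $2^M$ of order $W/\sqrt\delta$ suffices.

Conversely, a quantized scheme is itself a scheme in the sense of Section III. Theorems 3.2 and 3.3 therefore apply to its gain $W$, even if the scheme relies on the quantization error for privacy.

Choose a node $i$ with $\|x_i\|\|y_i\|=W$ and a $t$-set $S\not\ni i$. Let $Q$ be the quantization error of $X_i$, normalized to unit variance. It is orthogonal to $A$, to $E_S$, and to every $x_j$ with $j\ne i$. Contracting $\Delta-E_S\otimes F_T$ with $Q$ and using Lemma 5.1 gives

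$$2^{-M}W\lesssim|\langle x_i,Q\rangle|\,\|y_i\|\lesssim\sqrt\delta.$$

So a bound $W\gtrsim\delta^{-\omega}$ gives $M\ge(\omega+\tfrac12)\log_2(1/\delta)-O(1)$. ∎

**Remark 1.** For $N=t+1$ and $t\ge2$, the coefficient is $2$ under the SNR constraint and $3$ under DP. This differs from the value $1.5$ in [3, Table I].

The cause is visible for $t=2$. In the notation of [3], the decoder multiplies the residual $\alpha_2^2R_2S_2$ by a coefficient of order $1/\alpha_1$. With the choice $\alpha_2=\alpha_1^{2/3}$ made there, this adds order $\alpha_1^{2/3}$ to the error, whereas the excess is counted there as order $\alpha_1$. The limiting theorem of [3] is unaffected.

**Remark 2.** Under DP, the total precision per input, $N\cdot M(\delta)$, is asymptotically smallest at $N=2t$, where its coefficient is $3t$. In the other three ranges of Table I the coefficient is at least $3N$, $5N/2$ and $2N$, respectively. Each of these exceeds $3t$.

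## VII. Conclusion

Without an honest majority, extra nodes do not change the limiting error of private multiplication, but they do change how fast it can be approached. We determined the exponent of this rate for all parameters under the SNR constraint, and for $N\le3t/2$ and $N=2t$ under DP.

For $3t/2<N<2t$ our DP bounds do not match. The first open case is $N=5$, $t=3$, where the precision coefficient lies between $7/3$ and $5/2$. We have also not optimized the dependence of the constants on $N$, which is large for the heavy-tailed scheme.

## Appendix: Proof of Lemma 5.3

Put

$$q=e^{-\epsilon},\qquad \ell(y)=y^2-\sigma^2,\qquad \Psi(y)=\sum_{j\ge0}q^j\ell(y+j).$$

The function $\Psi$ is strictly increasing on $[0,\infty)$, and $\ell(y)=\Psi(y)-q\Psi(y+1)$. For every integrable $f\ge0$ with finite second moment and every $\gamma'>0$, it follows that

$$\int_0^\infty\ell f=\Big[\int_0^{\gamma'}\ell f+\int_{\gamma'}^{\gamma'+1}\Psi f\Big]+\int_{\gamma'}^\infty\Psi(y+1)\big(f(y+1)-qf(y)\big)\,dy. \tag{18}$$

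*The optimal parameter.* For the unnormalized staircase with parameter $\gamma'$, (18) equals

$$\Phi(\gamma')=\int_0^{\gamma'}\ell+q\int_{\gamma'}^{\gamma'+1}\Psi.$$

By the optimality result of [6], $\Phi\ge0$ on $(0,\infty)$ and $\Phi(\gamma)=0$. Therefore $0=\Phi'(\gamma)=(1-q)\Psi(\gamma)$.

So $\Psi<0$ on $[0,\gamma)$ and $\Psi>0$ on $(\gamma,\infty)$. Also $\ell<0$ on $[0,\gamma]$, because $\ell(\gamma)=-q\Psi(\gamma+1)$.

*A coupling.* Consider the positive measures $\nu_1=-\ell(x)\,dx$ on $(0,\gamma)$ and $\nu_2=q\Psi(y)\,dy$ on $(\gamma,\gamma+1)$. They have equal mass, since $\Phi(\gamma)=0$. For $0\le x\le\gamma$,

$$\nu_1\big((x,\gamma)\big)-\nu_2\big((x+1,\gamma+1)\big)=-\int_x^\gamma\Psi\ge0.$$

Their monotone coupling therefore pairs points $x,y$ with $0\le y-x\le1$.

*The first inequality.* Suppose $R$ has a continuous admissible density $f$. Then $f(y)\ge qf(x)$ for all paired points, so the bracket in (18) is nonnegative at $\gamma'=\gamma$. The last integrand in (18) is nonnegative too. By reflection, $\int_{-\infty}^0\ell f\ge0$. Hence

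$$\mathbb ER^2-\sigma^2\ge\Psi(\gamma+1)\int_\gamma^\infty\big(f(y+1)-qf(y)\big)\,dy=\Psi(\gamma+1)\,\mathbb E\varphi(R)\ge0.$$

For general admissible $R$, add an independent Gaussian and let its variance tend to zero. The sum is admissible and has a continuous density. The expectation of $\varphi$ converges because $R$ has no atoms: one atom would force an atom at every point within distance $1$.

*The second inequality.* By admissibility, the law of $R-1$ dominates $q$ times the law of $R$. Integrating $y\mathbf 1\{y>\gamma\}$ gives

$$\mathbb E[(R-1)\mathbf 1\{R>\gamma+1\}]\ge q\,\mathbb E[R\,\mathbf 1\{R>\gamma\}].$$

Equivalently, $\mathbb E[R\varphi(R)]\ge\mathbb P(R>\gamma+1)$.

Chebyshev's inequality gives $\mathbb P(R>-2\sigma)\ge1/2$. Repeated use of admissibility then gives

$$\mathbb P(R>\gamma+1)\ge c_0:=\tfrac12q^{\lceil\gamma+1+2\sigma\rceil}.\qquad∎$$
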